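# ON THE CONVERGENCE OF EMPIRIC DISTRIBUTIONS OVER LOWER SETS: ARBITRARY MEASURES AND GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $D_n$ be the largest difference, over the lower sets of a measurable partial order, between a probability measure $\mu$ and the empiric measure of $n$ independent observations from it. Blum proved that $D_n\to0$ for the coordinate orders of $\mathbb R^k$ when $\mu$ is absolutely continuous. We bound $ED_n$ on both sides, for every $\mu$, every measurable order and every $n$, in terms of one function of $\mu$ and with absolute constants. The bounds determine $ED_n+n^{-1/2}$ within a factor of order $\log n$. They give the almost sure limit of $D_n$, and a necessary and sufficient condition for each rate $n^{-\alpha}$ with $0<\alpha<1/2$.

We then let the dimension $k\ge3$ vary with $n$. If $\mu$ has a density bounded by a fixed constant with respect to a product of continuous distributions, then $D_n\to0$ in probability exactly when $n^{1/k}/\sqrt k\to\infty$. If $\mu$ is itself such a product, then as $k\to\infty$, uniformly in $n$,
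$$ED_n\sim 2\Phi\Big(\sqrt{\tfrac{\pi k}{2e}}\;n^{-1/k}\Big)-1,$$
where $\Phi$ is the standard normal distribution function.

**2. Introduction.** Write $\mu_n$ for the empiric measure of independent observations $X_1,\dots,X_n$ with law $\mu$. For $x,y\in\mathbb R^k$ write $x<y$ if $x_i<y_i$ for all $i$. Let $\mathfrak A_1$ consist of the Borel sets which contain, with any point $y$, every $x<y$. Let $\mathfrak A$ be the union of the $2^k$ classes obtained from $\mathfrak A_1$ by reflecting coordinates. Blum [1] showed that
$$D_n^*=\sup_{A\in\mathfrak A}|\mu_n(A)-\mu(A)|\to0\quad\text{almost surely}$$
for absolutely continuous $\mu$, and asked about general $\mu$. The conclusion can fail, as it does for the uniform law on a decreasing segment in the plane. The work of DeHardt [3], Steele [15] and Wright [16] led to a necessary and sufficient condition for convergence in fixed dimension.

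Sharp rates are known for the uniform law on a cube of fixed dimension. For $k\ge3$ the order is $n^{-1/k}$, with constants depending on $k$ (see Dudley [4]). For $k=2$ it is $n^{-1/2}(\log n)^{3/4}$, by Shor [14], Leighton and Shor [9], and Rhee and Talagrand [13]. For general measures one can argue through the largest antichain of the sample, as Henzi, Ziegel and Gneiting [6] do, but on the cube this loses half of the exponent. Concerning the dimension, Hinrichs, Novak and Woźniakowski [7] showed that deterministic integration of monotone functions needs exponentially many points. Brightwell [2] placed the largest antichain of a uniform sample, for fixed $k$ and large $n$, between $(\sqrt k/2-C)n^{1-1/k}$ and $4kn^{1-1/k}$.

Our first theorem needs no assumption on the measure, and no dimension occurs in it. Let $(\Omega,\mathcal F,\mu)$ be a probability space with a partial order $\preceq$ whose graph lies in $\mathcal F\otimes\mathcal F$. All sets below are measurable. Put ${\downarrow}x=\{y:y\preceq x\}$ and ${\uparrow}x=\{y:x\preceq y\}$. A set $L$ is a *lower set* if ${\downarrow}x\subset L$ for all $x\in L$, and
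$$D_n=\sup_{L\text{ lower}}|\mu_n(L)-\mu(L)|.$$
In $\mathbb R^k$ we take $x\preceq y$ to mean $x=y$ or $x<y$, so that the lower sets form $\mathfrak A_1$. Define
$$\kappa(S)=(\mu\times\mu)\{(x,y)\in S\times S:x\preceq y\},\qquad Q(t)=\sup\{\mu(S):\kappa(S)\le t\mu(S)\}\quad(t\ge0).$$
Thus $Q(t)$ is the largest mass of a set whose average point lies above at most mass $t$ of the set. The function $Q$ is nondecreasing, equals $1$ for $t\ge1$, and is unchanged when the order is reversed. Put
$$q_n=\sup_{t\ge1/n}\frac{Q(t)}{\sqrt{nt}},\qquad R_n(t)=\int_t^\infty\frac{Q(s)}{\sqrt{ns}}\,\frac{ds}{s}.$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.** *For every such ordered probability space and every $n\ge1$,*
$$ED_n\ge(1-t)^nQ(t)-\frac1n\qquad(0\le t\le1),\tag{2.1}$$
$$ED_n\le\Big(1+C\sqrt{\frac{\log(2nt)}{nt}}\Big)Q(t)+CR_n(t)\qquad(t\ge1/n),\tag{2.2}$$
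$$c\,q_n\le ED_n+n^{-1/2}\le CR_n(1/n)\le C(2+\log n)\,q_n.\tag{2.3}$$

Two examples in the plane will show that the logarithmic gap in (2.3) cannot be narrowed using only the order of magnitude of $Q$.

**COROLLARY.** *In the same setting:*

i) *$D_n\to Q(0)$ almost surely. For every Borel probability measure on $\mathbb R^k$, with nonatomic part $\mu_c$, we have $D_n^*\to\max_{A\in\mathfrak A}\mu_c(\partial A)$ almost surely.*

ii) *For $0<\alpha<1/2$ the following are equivalent: $Q(t)=O(t^\alpha)$ as $t\to0$; $ED_n=O(n^{-\alpha})$; $D_n=O(n^{-\alpha})$ almost surely.*

iii) *If the space, order and measure vary with $n$, with corresponding functions $Q_n$, then $D_n\to0$ in probability if and only if $Q_n(K/n)\to0$ for every fixed $K\ge1$.*

The coefficient of $Q(t)$ is close to one in (2.1) when $nt$ is small, and in (2.2) when $nt$ is large. This allows us to find the exact transition in high dimension.

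**THEOREM 2.** *Let $k\ge3$, let $\rho$ be a product of $k$ continuous distributions on the line, and put $b=\sqrt k\,n^{-1/k}$.*

i) *If $\mu\le M\rho$, then for all $n\ge1$*
$$c_M\min(1,b)\le ED_n\le ED_n^*\le CM\min(1,b),$$
*where $c_M>0$ depends only on $M$.*

ii) *There are numbers $\varepsilon_k\to0$ such that, if $\mu=\rho$, then for all $n\ge1$*
$$(1-\varepsilon_k)\Psi\le ED_n\le ED_n^*\le(1+\varepsilon_k)\Psi,\qquad\text{where }\ \Psi=2\Phi\big(b\sqrt{\pi/(2e)}\big)-1.$$

So for fixed $M$, Blum's conclusion holds in probability in growing dimension exactly when $n^{1/k}/\sqrt k\to\infty$. For $\mu=\rho$, if $k\to\infty$ and $n^{1/k}/\sqrt k\to a\in(0,\infty)$, the expected discrepancy tends to $2\Phi(a^{-1}\sqrt{\pi/(2e)})-1$.

Several devices in the proofs come from earlier work. The greedy selection in Lemma 1 adapts the container algorithm of Kleitman and Winston [8], and the count that follows is the sample compression argument of Littlestone and Warmuth [10]. Noel, Scott and Sudakov [12] use containers to study antichains in finite orders. They count comparable pairs along random chains, an idea going back to Lubell, and Lemma 3 is a continuous version of this. Enclosing sets between finitely many pairs is Blum's method, and chaining and symmetrization are standard [4]. Normal coordinates and the hyperplane $\sum x_i=0$ appear in the work of Elvey Price and Park [5] on samples conditioned to be antichains.

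**3. Proof of Theorem 1 and the corollary.** For a set $G$ put
$$W(G)=\sup_{L\text{ lower}}(\mu_n-\mu)(L\cap G).$$
The supremum is attained at one of the sets $L=\bigcup_{i\in I}{\downarrow}X_i$ with $I\subset\{1,\dots,n\}$, so it is measurable. Let $D_n^+=W(\Omega)$, and let $D_n^-$ be the same quantity for the reversed order. By taking complements, $D_n^-=\sup_L(\mu-\mu_n)(L)$, so $D_n=\max(D_n^+,D_n^-)$. The sequence $ED_n$ is nonincreasing, because $\mu_{n+1}$ is an average of empiric measures of $n$ observations. The sequence $nED_n$ is nondecreasing, by Jensen's inequality.

We use the bounded differences inequality [11]. If changing one observation changes $Y$ by at most $1/n$, then $Ee^{\lambda(Y-EY)}\le e^{\lambda^2/(8n)}$ for all real $\lambda$. For $N$ such variables it gives
$$E\max_aY_a\le\max_aEY_a+\sqrt{(\log N)/(2n)}.\tag{3.1}$$
With the Borel–Cantelli lemma it also gives
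$$D_n-ED_n=O\big(\sqrt{(\log n)/n}\big)\quad\text{almost surely}.\tag{3.2}$$

The upper bound rests on two lemmas.

**LEMMA 1.** *If $g>0$, $\mu(G)\le g$, $t\ge1/n$ and $0\le\lambda\le1$, then*
$$\log E\exp\{\lambda n(W(G)-Q(t))\}\le\frac gt(2+\log nt)+\lambda^2ng.$$

PROOF. For $I\subset\{1,\dots,n\}$ put
$$A_I=G\cap\bigcup_{i\in I}{\downarrow}X_i,\qquad S_I=\{x\in G\setminus A_I:\mu((G\setminus A_I)\cap{\downarrow}x)\le t\},\qquad B_I=A_I\cup S_I.$$
Then $\kappa(S_I)\le t\mu(S_I)$, so $\mu(S_I)\le Q(t)$.

Given a lower set $L$, start with $I=\emptyset$. As long as some $X_i\in L\cap G$ lies outside $B_I$, add one such $i$ to $I$. Each step increases $\mu(A_I)$ by more than $t$, so the procedure stops with $|I|\le r:=g/t$. At that point $X_i\in G$ for all $i\in I$, $A_I\subset L\cap G$, and every observation in $L\cap G$ lies in $B_I$. Hence
$$n\big[(\mu_n-\mu)(L\cap G)-Q(t)\big]\le n(\mu_n-\mu)(B_I)\le r+\sum_{j\notin I}\big(1_{B_I}(X_j)-\mu(B_I)\big).$$

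For fixed $I$, the set $B_I\subset G$ depends only on $(X_i)_{i\in I}$. A Bernoulli variable $\xi$ of mean $p$ satisfies
$$Ee^{\lambda(\xi-p)}\le\exp\{p(e^\lambda-1-\lambda)\}\le e^{p\lambda^2}.\tag{3.3}$$
The probability that $X_i\in G$ for all $i\in I$ is at most $g^{|I|}$. Summing over $I$, and using $ng=ntr$ and $nt\ge1$, we bound the expectation in the lemma by
$$e^{r+\lambda^2ng}\sum_{m\le r}\binom nm g^m\le e^{r+\lambda^2ng}\sum_{m\le r}(nt)^m\frac{r^m}{m!}\le e^{2r+\lambda^2ng}(nt)^r.\qquad\square$$

**LEMMA 2.** *Let $g,s>0$, $\mu(G)\le g$ and $Q(s)\le g/16$. There is a family of at most $e^{Cg/s}$ pairs $(A',G')$ of disjoint subsets of $G$, each with $\mu(G')\le g/2$, such that every lower set $L$ satisfies $A'\subset L\cap G\subset A'\cup G'$ for some pair.*

PROOF. Put $v=\mu(G)$. If $v\le g/2$, the pair $(\emptyset,G)$ suffices. Suppose $v>g/2$. Then $v>s$, since otherwise $\kappa(G)\le v^2\le sv$ would give $v\le Q(s)$. The function $Q_\nu$ belonging to $\nu=\mu(\cdot\cap G)/v$ satisfies $Q_\nu(s/v)=Q(s)/v\le1/8$.

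Let $K=2^{12}$ and $m=\lceil Kv/s\rceil\le(K+1)g/s$. Apply Lemma 1 to $m$ observations from $\nu$, on the whole space, with mass bound $1$, $t=K/m\le s/v$ and $\lambda=1/16$. By Jensen's inequality the one-sided discrepancies of this sample satisfy
$$ED_m^\pm\le\frac18+\frac{16(2+\log K)}K+\frac1{16}\le\frac14.$$
Fix a realization $z_1,\dots,z_m$ with $D_m^++D_m^-\le1/2$. For a lower set $L$ put
$$L'=\bigcup_{z_i\in L}{\downarrow}z_i,\qquad L''=\Omega\setminus\bigcup_{z_i\notin L}{\uparrow}z_i.$$
The lower sets $L'\subset L\subset L''$ contain the same $z_i$, so $\nu(L''\setminus L')\le D_m^++D_m^-\le1/2$. Take $A'=L'\cap G$ and $G'=(L''\setminus L')\cap G$. At most $2^m$ pairs arise. $\square$

We now prove (2.2). Suppose that $N$ variables satisfy $\log Ee^{\lambda nY_a}\le h+\lambda^2ng$ for $0\le\lambda\le1$, and put $\ell=h+\log N$. Jensen's inequality gives $E\max_aY_a\le\ell/(\lambda n)+\lambda g$, and optimizing over $0<\lambda\le1$ gives
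$$E\max_aY_a\le2\sqrt{g\ell/n}+2\ell/n.\tag{3.4}$$

We may assume $t\le1$. Then $R:=R_n(t)\ge2/\sqrt n$. Let $g_j=2^{-j}$, and let $J\ge0$ be the first index with $g_J<\max(16Q(t),R)$. For $j<J$ let $t_j$ be the largest of $t,2t,4t,\dots$ with $Q(t_j)\le g_j/16$. The indices with $t_j=s$ satisfy $g_j<16Q(2s)$, so their $g_j$ sum to at most $32Q(2s)$. Comparing with the integrals over $[2s,4s]$, we get
$$\sum_{j<J}\frac{g_j}{\sqrt{nt_j}}\le32\sum_{s=t,2t,4t,\dots}\frac{Q(2s)}{\sqrt{ns}}\le CR.\tag{3.5}$$

Construct a tree of pairs $(A,G)$ of disjoint sets, with root $(\emptyset,\Omega)$ at level $0$. The children of a node $(A,G)$ at level $j<J$ are the pairs $(A\cup A',G')$ supplied by Lemma 2 with $g=g_j$ and $s=t_j$. At level $j$ we have $\mu(G)\le g_j$, and there are at most $e^{\ell_j}$ nodes, where $\ell_j=C\sum_{i<j}g_i/t_i$. From (3.5) and $nt_i\ge1$,
$$\frac{\ell_J}n\le CR,\qquad\sum_{j\le J}\sqrt{\frac{g_j\ell_j}n}\le C\sum_{i<J}\sum_{j>i}2^{-(j-i)/2}\frac{g_i}{\sqrt{nt_i}}\le CR.\tag{3.6}$$

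Every lower set $L$ has a branch $(A_j,G_j)_{j\le J}$ with $A_j\subset L\subset A_j\cup G_j$. Therefore
$$(\mu_n-\mu)(L)\le\sum_{j=1}^J(\mu_n-\mu)(A_j\setminus A_{j-1})+W(G_J).$$
The set $A_j\setminus A_{j-1}$ has mass at most $2g_j$ and is determined by the node at level $j$. For $1\le j\le J$ we also have $\ell_j/n\le CR\le Cg_{j-1}$. By (3.3) and (3.4), the expected maximum of the $j$th term over all branches is thus at most $C\sqrt{g_j\ell_j/n}$. These terms contribute at most $CR$ in total.

For the last term put $\delta^2=(2+\log nt)/(nt)\le2$. By Lemma 1, (3.4) and (3.6), its expected maximum is at most
$$Q(t)+CR+C\delta g_J\le Q(t)+C\delta Q(t)+CR.$$
This proves (2.2) for $D_n^+$, and by reversal for $D_n^-$. Since $R\ge2/\sqrt n$, (3.1) gives it for $D_n$.

To prove (2.1), let $\kappa(S)\le t\mu(S)$ and put $p(y)=\mu(S\cap{\uparrow}y)$, so that $\int_Sp\,d\mu=\kappa(S)$. Let $L_n$ be the union of the sets ${\downarrow}X_i$ with $i\le n$ and $X_i\in S$. A fixed point $y$ lies in $L_n$ with probability $1-(1-p(y))^n$. The point $X_n$ lies in $L_n$ exactly when it lies in $S\cup L_{n-1}$. By symmetry and Jensen's inequality,
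$$E(\mu_n-\mu)(L_n)=\int_S(1-p)^n\,d\mu-\int_{\Omega\setminus S}p(1-p)^{n-1}\,d\mu\ge(1-t)^n\mu(S)-\frac1n.$$
This is (2.1).

The second inequality of (2.3) follows from (2.2) with $t=1/n$, since $R_n(1/n)\ge2\max(Q(1/n),n^{-1/2})$. The third follows by splitting the integral at $s=1$. For the first, choose $s\ge1/n$ and $S_0$ with
$$\kappa(S_0)\le s\mu(S_0),\qquad\mu(S_0)\ge\tfrac12q_n\sqrt{ns}.$$
If $s\ge1/8$, then $q_n\le6/\sqrt n$ and we are done. If $s<\min(1/8,64/n)$, then (2.1) gives $ED_n+1/n\ge e^{-128}q_n/2$. So assume $64/n\le s<1/8$.

Let $S$ consist of those $x\in S_0$ for which $S_0\cap{\downarrow}x$ and $S_0\cap{\uparrow}x$ both have mass at most $4s$. Markov's inequality gives $\mu(S)\ge\mu(S_0)/2\ge q_n\sqrt{ns}/4$. Again put $p(y)=\mu(S\cap{\uparrow}y)$. The set $\{y\in S:p(y)\le s/64\}$ has mass at most $Q(s/64)\le q_n\sqrt{ns}/8$. Hence $s/64<p\le4s$ on a subset of $S$ of mass at least $q_n\sqrt{ns}/8$.

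Take $m=\lceil1/(8s)\rceil$ further independent observations $Z_1,\dots,Z_m$ from $\mu$. Put $B_a={\downarrow}Z_a$ if $Z_a\in S$, and $B_a=\emptyset$ otherwise. Let $P_a$ be the set of points of $S$ which lie in $B_a$ and in no other $B_{a'}$. Then $\mu(P_a)\le4s$. Since $(m-1)p\le1/2$ on $S$,
$$E\sum_a\mu(P_a)=\int_Smp(1-p)^{m-1}\,d\mu\ge cq_n\sqrt{ns}.\tag{3.7}$$

With independent fair signs $\epsilon_i$, put $\sigma(B)=\sum_{i\le n}\epsilon_i1_B(X_i)$. Let $L$ be the union of the $B_a$ with $\sigma(P_a)>0$. This lower set is determined by the $Z$'s, the $X$'s and the signs of the observations in $\bigcup P_a$. The remaining signs have conditional mean zero, so
$$E\sigma(L)=\sum_aE\,\sigma(P_a)^+=\tfrac12\sum_aE|\sigma(P_a)|.$$
Given the $Z$'s, the variable $\sigma(P_a)$ has second moment $v=n\mu(P_a)$ and fourth moment at most $v+3v^2$. By Hölder's inequality its first absolute moment is at least $v/\sqrt{1+3v}\ge v/\sqrt{13ns}$. Thus (3.7) gives $E\sigma(L)\ge cnq_n$.

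On the other hand, split the sample according to sign and center both parts. Since $jED_j\le nED_n$ for $j\le n$,
$$E\sigma(L)\le2nED_n+E\Big|\sum_i\epsilon_i\Big|\le2nED_n+\sqrt n.$$
This completes the proof of Theorem 1.

We turn to the corollary. By (2.1) and (2.2), all limit points of $ED_n$ lie between $Q(0)$ and $Q(0+)$. Choose $S_j$ with $\kappa(S_j)\to0$ and $\mu(S_j)\to Q(0+)$. A subsequence of their indicators converges weakly in $L^2(\mu)$ to some $f$ with $0\le f\le1$. The operator with kernel $1\{x\preceq y\}$ is Hilbert–Schmidt, hence compact, so $\iint_{x\preceq y}f(x)f(y)\,d\mu\,d\mu=0$. The set $S=\{f>0\}$ therefore has $\kappa(S)=0$ and $\mu(S)\ge\int f\,d\mu=Q(0+)$. Thus $Q(0+)=Q(0)$, the supremum defining $Q(0)$ is attained, and (3.2) gives $D_n\to Q(0)$.

In $\mathbb R^k$, if $A\in\mathfrak A_1$ and $x<y$ with $y\in\partial A$, then $x$ is interior to $A$. So $\partial A$ with the atoms removed has $\kappa=0$. Conversely, let $\kappa(S)=0$. Then $S$ contains no atom, and the support $F$ of $\mu(\cdot\cap S)$ contains no pair $x<y$. Hence $F$ lies in the boundary of the open lower set $\{x:x<y\text{ for some }y\in F\}$. It follows that $Q(0)=\max_{A\in\mathfrak A_1}\mu_c(\partial A)$, and reflection gives the rest of i).

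Part ii) follows from (2.3) and (3.2), because $q_n\ge Q(1/n)$, while $Q(t)=O(t^\alpha)$ implies $R_n(1/n)=O(n^{-\alpha})$. Part iii) follows from these consequences of (2.3) and (2.2):
$$cK^{-1/2}Q(K/n)-n^{-1/2}\le ED_n\le Q(K/n)+C\sqrt{(\log 2K)/K}.$$

Here are the two examples. For each $j\ge1$ take a group of $2^j$ atoms, each of mass $4^{-j}$. In the first example, place all atoms on the line $x_1+x_2=0$. In the second, place group $j$ on a segment of slope $-1$ and length $1/2$ centered at $(j,j)$. In both,
$$\sqrt t/2\le Q(t)\le6\sqrt t\qquad(0<t\le1).$$
Indeed, group $j$ shows that $Q(4^{-j})\ge2^{-j}$. If $\kappa(S)\le t\mu(S)$, then at least half the mass of $S$ lies on atoms of mass at most $2t$, and these have total mass at most $2\sqrt{2t}$.

Let $Y_j$ be the sum of $|\mu_n\{x\}-\mu\{x\}|$ over group $j$. In the first example $D_n=\frac12\sum Y_j$, and $EY_j\ge c/\sqrt n$ whenever $4^j\le n$. So $ED_n$ has order $n^{-1/2}\log n$, the upper end of (2.3). In the second, $D_n$ is at most $\sup_jY_j$ plus the Kolmogorov distance for the group index, whose mean is $O(n^{-1/2})$. We have $EY_j\le n^{-1/2}$, and the Efron–Stein inequality gives $\operatorname{Var}Y_j\le2^{1-j}/n$. Hence
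$$E\sup_jY_j\le n^{-1/2}+\sum_j(\operatorname{Var}Y_j)^{1/2}\le Cn^{-1/2},$$
and the lower end of (2.3) is attained.

**4. Proof of Theorem 2.** We have to estimate $Q$. Let $F_i$ be the marginal distribution functions of $\rho$. The map $z\mapsto(F_i^{-1}(\Phi(z_i)))_{i\le k}$ is strictly increasing in each coordinate, because the $F_i$ are continuous. It is a Borel and order isomorphism onto a set of full $\rho$-measure, and it carries the standard normal law $\gamma$ to $\rho$. In estimating $Q$ we may therefore assume $\rho=\gamma$. Let $\varphi$ be the density of $\gamma$.

Put $u=k^{-1/2}(1,\dots,1)$ and $H=u^\perp$. Let $\xi_1,\dots,\xi_k$ be independent standard exponential variables and
$$\theta=\sqrt k\,(\xi_1,\dots,\xi_k)\Big/\sum_i\xi_i.$$
This vector is uniform on the simplex $\{\theta>0,\ \langle\theta,u\rangle=1\}$, and $E|\theta|^2=2k/(k+1)\le2$. For each $\theta$ the map $(w,\tau)\mapsto w+\tau\theta$ from $H\times\mathbb R$ to $\mathbb R^k$ preserves Lebesgue measure. Put $a_k=(k+1)!\,k^{-k/2}$. By Stirling's formula, both $a_k^{1/k}$ and $a_k^{1/(k+1)}$ are asymptotic to $\sqrt k/e$.

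**LEMMA 3.** *Let $f\ge0$ be an integrable Borel function on $\mathbb R^k$. Put $V(w,\theta)=\int f(w+\tau\theta)\,d\tau$, and let $F(w,\theta)$ be a positive, finite, measurable upper bound for $f$ on the line $w+\mathbb R\theta$. Then*
$$E\int_HV^{k+1}F^{1-k}\,dw\le a_k\iint_{x<y}f(x)f(y)\,dx\,dy.$$

PROOF. The simplex $\{v>0,\ \langle v,u\rangle\le r\}$ has volume $(r\sqrt k)^k/k!$. Writing $y-x$ in the corresponding polar coordinates, we find that the double integral equals
$$\frac{k^{k/2}}{(k-1)!}\,E\int_H\iint_{\sigma<\tau}f(w+\sigma\theta)f(w+\tau\theta)(\tau-\sigma)^{k-1}\,d\sigma\,d\tau\,dw.$$
On a given line let $U(\tau)=\int_{-\infty}^\tau f(w+\sigma\theta)\,d\sigma$. Then $\tau-\sigma\ge(U(\tau)-U(\sigma))/F$. The inner double integral is therefore at least
$$F^{1-k}\iint_{0<r<r'<V}(r'-r)^{k-1}\,dr\,dr'=\frac{V^{k+1}F^{1-k}}{k(k+1)}.\qquad\square$$

**LEMMA 4.** *If $\mu\le M\gamma$, then for all $t>0$*
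$$c_M\min(1,\sqrt k\,t^{1/k})\le Q(t)\le CM\sqrt k\,t^{1/k}.$$

PROOF. We prove the upper bound in a form that will be needed again. Let $S$ be any set and $B$ a nonempty set, and let $f\le M\varphi$ be the density of $\mu$ multiplied by $1_{S\cap B}$. Since $\mu(S\cap B)=E\int_HV\,dw$, Hölder's inequality and Lemma 3 give
$$\mu(S\cap B)^{k+1}\le a_k\kappa(S)\Big(E\int_HF^{1-1/k}\,dw\Big)^k.$$
Let $z$ be the orthogonal projection of $w$ on $\theta^\perp$. On the line $w+\mathbb R\theta$ we have $\varphi(x)=\varphi(z)e^{-|x-z|^2/2}$. We may thus take $F=M\varphi(z)e^{-d(z,B)^2/2}$, where $d$ is Euclidean distance.

Now $dw=|\theta|\,dz$. Let $Z$ be, given $\theta$, a centered normal vector in $\theta^\perp$ with covariance $k/(k-1)$ times the identity. On $\theta^\perp$ the function $\varphi^{1-1/k}$ is the density of $Z$ multiplied by $(k/(k-1))^{(k-1)/2}\le\sqrt e$. Using $M\ge1$ and the Cauchy–Schwarz inequality,
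$$E\int_HF^{1-1/k}\,dw\le M\sqrt e\,E\big[|\theta|e^{-d(Z,B)^2/4}\big]\le M\sqrt{2e}\,\eta(B),\qquad\eta(B):=\big(Ee^{-d(Z,B)^2/2}\big)^{1/2}.$$
Consequently
$$\mu(S\cap B)^{k+1}\le a_k\kappa(S)\big(M\sqrt{2e}\,\eta(B)\big)^k.\tag{4.1}$$
Taking $B=\mathbb R^k$ and $\kappa(S)\le t\mu(S)$ gives the upper bound.

For the lower bound, suppose that $S$ lies in a slab $\{r\le\langle x,u\rangle\le r+h\}$ and that the density of $\mu$ is at most $m$ on $S$. For $y\in S$, the set $S\cap{\downarrow}y$ lies in a simplex of volume $(h\sqrt k)^k/k!$. Hence
$$\kappa(S)\le m\,(eh/\sqrt k)^k\mu(S).\tag{4.2}$$
With $m=M^k$, this shows that every slab of width $h=\sqrt k\,t^{1/k}/(eM)$ has mass at most $Q(t)$. By Chebyshev's inequality, $\{|\langle x,u\rangle|\le\sqrt{2M}\}$ has $\mu$-mass at least $1/2$. It is covered by at most $1+2\sqrt{2M}/h$ such slabs, and the lower bound follows. $\square$

Part i) of the theorem is now immediate. Since $k\ge3$, Lemma 4 gives $R_n(1/n)\le CMb$, so $ED_n\le CMb$. The same holds for each reflected order. By (3.1), passing to $D_n^*$ costs at most $\sqrt{k/n}\le b$. Also $D_n^*\le1$.

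For the lower bound, (2.1) with $t=1/n$ gives $ED_n\ge\frac14c_M\min(1,b)-1/n$ when $n\ge2$. Since $\min(1,b)\ge n^{-1/3}$, the last term can be absorbed for $n\ge n_0(M)$. For smaller $n$, use $ED_n\ge ED_{n_0}$ and decrease $c_M$.

For part ii) put
$$\psi(h)=2\Phi(h/2)-1,\qquad h_t=\sqrt{2\pi k/e}\;t^{1/k},$$
so that $\Psi=\psi(h_{1/n})$. The number $\psi(h)$ is the largest standard normal measure of a linear set of length $h$. The function $\psi$ is increasing and concave, with $\psi(0)=0$. In particular $\psi(h)\ge c\min(1,h)$, and $\psi(\lambda h)\le\lambda\psi(h)$ for $\lambda\ge1$.

**LEMMA 5.** *For $\mu=\gamma$ we have $Q(t)=(1+o(1))\psi(h_t)$ as $k\to\infty$, uniformly in $t>0$.*

PROOF. All terms $o(1)$ below are uniform in $t$ and $S$.

For the lower bound take
$$S=\{w+\tau u:\ w\in H,\ |w|^2\ge k-k^{2/3},\ |\tau|\le h/2\},\qquad h=h_t\exp(-k^{-1/3}/2).$$
On $S$ the density is at most $m=(2\pi e)^{-k/2}\exp(k^{2/3}/2)$, and $m(eh/\sqrt k)^k=t$. By (4.2), $Q(t)\ge\gamma(S)=(1-o(1))\psi(h_t)$.

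For the upper bound let $\kappa(S)\le t\gamma(S)$. Lemma 4 gives $\kappa(S)\le C\sqrt k\,t^{1+1/k}$, so
$$(a_k\kappa(S))^{1/(k+1)}\le(1+o(1))\,e^{-1}\sqrt k\,t^{1/k}.\tag{4.3}$$
Fix $T>0$ and put
$$\Gamma=\big\{x:\ |\langle x,u\rangle|\le T,\ \ \big||x|-\sqrt k\big|\le k^{1/4},\ \ \max_i|x_i|\le k^{1/4}\big\}.$$

We first show that $S\setminus\Gamma$ is negligible. By (4.1) and (4.3),
$$\gamma(S\setminus\Gamma)\le\min\big\{\gamma(\Gamma^c),\ Ch_t\,\eta(\Gamma^c)^{1/2}\big\}.$$
Let $Y$ have law $\gamma$ and be independent of $\theta$. We may realize $Z$ as $\sqrt{k/(k-1)}$ times the projection of $Y$ on $\theta^\perp$. Then $E|Z-Y|^2=1+(\sqrt k-\sqrt{k-1})^2\le2$.

The three functions defining $\Gamma$ are $1$-Lipschitz. At $Y$, the first is the modulus of a standard normal variable, and the other two are $o(k^{1/4})$ in probability. Hence
$$P\{d(Y,\Gamma^c)\le T/2\}\le4/T^2+o(1),\qquad P\{d(Z,\Gamma^c)\le T/4\}\le36/T^2+o(1).$$
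So both $\gamma(\Gamma^c)$ and $\eta(\Gamma^c)$ tend to zero when first $k\to\infty$ and then $T\to\infty$. Since $\min(1,h_t)\le C\psi(h_t)$, we obtain
$$\gamma(S\setminus\Gamma)\le(\delta_T+o(1))\psi(h_t),\qquad\text{where }\delta_T\to0\text{ as }T\to\infty.\tag{4.4}$$

Next apply Lemma 3 with $f=1_{S\cap\Gamma}$ and $F=1$. On $\Gamma$ we have $\varphi\ge(2\pi e)^{-k/2}e^{-o(k)}$, so
$$E\int_HV^{k+1}\,dw\le a_k\kappa(S)(2\pi e)^ke^{o(k)}.$$
The standard normal density $\varphi_H$ on $H$ satisfies
$$\int_H\varphi_H^{1+1/k}\,dw=(2\pi)^{-(k-1)/(2k)}(1+1/k)^{-(k-1)/2}\to(2\pi e)^{-1/2}.$$
By Hölder's inequality and (4.3),
$$E\int_HV\varphi_H\,dw\le(1+o(1))\,e^{-1}\sqrt k\,t^{1/k}\,(2\pi e)(2\pi e)^{-1/2}=(1+o(1))h_t.$$
The set $\{\tau:w+\tau\theta\in S\cap\Gamma\}$ has length $V$, so its standard normal measure is at most $\psi(V)$. By concavity,
$$E\int_H\int f(w+\tau\theta)\,\Phi'(\tau)\,\varphi_H(w)\,d\tau\,dw\le(1+o(1))\psi(h_t).\tag{4.5}$$
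Substitute $w=v-\tau(\theta-u)$ with $v\in H$. The left side of (4.5) becomes $\int_{S\cap\Gamma}\Lambda\,d\gamma$, where
$$\Lambda(v+\tau u)=E\exp\big\{\tau\langle v,\theta\rangle-\tfrac12\tau^2|\theta-u|^2\big\}.$$

We claim that $\liminf_k\inf_\Gamma\Lambda\ge1$. Take points $v+\tau u\in\Gamma$ along any sequence of dimensions tending to infinity, and pass to a subsequence on which $\tau\to\tau_0$. We have $\sum v_i=0$, $|v|^2/k\to1$ and $\max|v_i|/\sqrt k\to0$. By Lindeberg's theorem and the law of large numbers,
$$\langle v,\theta\rangle=\frac k{\sum\xi_i}\cdot\frac1{\sqrt k}\sum_iv_i(\xi_i-1)$$
converges in law to a standard normal variable $N$. Also $|\theta-u|^2=k\sum\xi_i^2/(\sum\xi_i)^2-1\to1$ in probability. Fatou's lemma for convergence in law gives $\liminf\Lambda\ge Ee^{\tau_0N-\tau_0^2/2}=1$, as claimed.

Thus (4.5) gives $\gamma(S\cap\Gamma)\le(1+o(1))\psi(h_t)$. Add (4.4), let $k\to\infty$, and then let $T\to\infty$. $\square$

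It remains to insert Lemma 5 in Theorem 1. Suppose first that $n\ge k^2$. Since $\Psi\ge c\min(1,b)$, we have $1/n\le\sqrt{k/n}=o(\Psi)$ uniformly in this range. Take $t=1/(kn)$ in (2.1). Then $(1-t)^n\ge1-1/k$ and $h_t=k^{-1/k}h_{1/n}$, so
$$ED_n\ge(1-o(1))\Psi.$$
For $s\ge1/n$, Lemma 5 gives $Q(s)\le(1+o(1))(ns)^{1/k}\Psi$. Hence $Q(k/n)\le(1+o(1))\Psi$ and $R_n(k/n)\le Ck^{-1/2}\Psi$. Apply (2.2) with $t=k/n$ to each of the $2^k$ orders, and then (3.1). This gives
$$ED_n^*\le(1+o(1))\Psi+\sqrt{k/n}=(1+o(1))\Psi.$$

Finally, at $n=k^2$ both $\Psi$ and $ED_n$ tend to $1$. They are nonincreasing in $n$ and at most $1$, so they tend to $1$ uniformly over $n\le k^2$, and so does $ED_n^*$. Theorem 2 is proved.

The critical case, in which $Q(t)$ has order $\sqrt t$, is settled here only up to the logarithm in (2.3). The examples of Section 3 show that both $n^{-1/2}$ and $n^{-1/2}\log n$ occur in this case. A finer geometric quantity that determines the order of $ED_n$ for every such measure remains to be found.
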